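\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\dO}{{\partial\Omega}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\osc}{\operatorname{osc}}

\title{A short proof of corrected residual-type a posteriori error bounds\\
for HDG methods for Neumann boundary control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the a posteriori error estimator of Leng and Chen for a box-constrained
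linear-quadratic Neumann boundary control problem. The discretization is the hybridizable
discontinuous Galerkin method of degree $k\ge0$ with stabilization $h_K^{-1}$ on conforming,
shape regular simplicial meshes, with variational discretization of the control.
Their upper bound is false as stated: the estimator can vanish when the error does not.
It omits the part of the Neumann datum that the scheme does not see. We give a short,
elementary proof of the upper bound with this term added. We also show that the term cannot
be avoided, so that the original bound holds exactly when the estimator dominates it.
All of their lower bounds are proved too, and the two that were global are made local.
\end{abstract}

\section{Introduction}\label{sec1}

Adaptive methods for optimal control problems need computable quantities that bound the
discretization error from both sides. For Neumann boundary control, residual-type estimators
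were obtained by Liu and Yan \cite{LY} and by Hoppe, Iliash, Iyyunni and Sweilam \cite{HIIS}
for conforming elements, and by Benner and Y\"ucel \cite{BY} for an interior penalty method.
Kohls, R\"osch and Siebert \cite{KRS} showed in an abstract setting that the error of a
conforming approximation is equivalent to the residual of the optimality system.
This equivalence was sharpened in \cite{GKVW}, and a framework for discontinuous methods is
given in \cite{CGN}.

The a posteriori analysis of hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} was
begun by Cockburn and Zhang \cite{CZ12,CZ13} and continued, among others, by Chen, Li and Qiu
\cite{CLQ} and by Ainsworth and Fu \cite{AF}. Leng and Chen \cite{LC} treated the Neumann
control problem, with the variational discretization of Hinze \cite{H} for the control.
We refer throughout to the arXiv text of their paper from April 2020. Its main result is that
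an estimator $\eta_s+\eta_{as}$ is reliable, $E\lesssim\eta_s+\eta_{as}$
\cite[Theorem~4.1]{LC}, and efficient \cite[Theorem~5.1]{LC}. Here $E$ is the total error
in the control, the states and the fluxes.

The first of these statements cannot be proved as it stands, because it is false.
The scheme sees the Neumann datum $u_h+g$ only through its projection onto piecewise
polynomials, and so does the estimator. Let $\beta$ be the norm of the remaining part of
$u_h+g$ in the dual of $H^1(\Omega)$. For every degree $k\ge0$, on conforming, shape regular
simplicial meshes of a Lipschitz domain and with the stabilization $h_K^{-1}$ of \cite{LC},
we prove
\[
E\lesssim\eta_s+\eta_{as}+\beta\lesssim E+\osc(f,\Th)+\osc(y_d,\Th).
\]
The term $\beta$ has a simple computable upper bound, and it is zero if $u_h+g$ is a
polynomial of degree at most $k$ on each boundary face. Nothing is lost by adding it: the bound stated
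in \cite{LC} holds if and only if $\beta\lesssim\eta_s+\eta_{as}$. The efficiency theorem
of \cite{LC} is obtained in full, with element-by-element bounds in place of its two global
ones.

The argument of \cite{LC} goes through a pair of auxiliary boundary value problems, an energy
identity for the HDG bilinear form with non-polynomial arguments, and a normal trace inequality
for functions in $H^{1+s}$. The energy identity is then used a second time for efficiency.
We need none of these. We replace $y_h$ and $z_h$ by continuous functions, check that these
solve the exact equations up to small residuals, and compare them directly with $y$ and $z$.
The efficiency of the jump term follows by testing the scheme on a single simplex.
The only tools are the Poincar\'e and trace inequalities and the equivalence of norms on
polynomials. In particular there is no flux reconstruction, Helmholtz decomposition, Cl\'ement
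interpolation, postprocessing or face bubble function.

Most of the ingredients are known, and we reprove them in the few lines that they require.
Lemma~\ref{lem:cont} is a version of the averaging estimate of Karakashian and Pascal
\cite{KP}, which is used for HDG methods in \cite{CLQ,AF}. Lemma~\ref{lem:res} rests on local
conservation, as does \cite{AF}. The coupling step in Theorem~\ref{thm:rel} is the
monotonicity argument behind \cite{KRS,GKVW}. Element bubbles and oscillation terms for Neumann
data are classical \cite{V}. Bounds for HDG jump terms related to Lemma~\ref{lem:jump} are
found in \cite{CZ13,AF}; we have not seen its proof by means of the incenter elsewhere.

Sections~\ref{sec2} and \ref{sec3} recall the problem and the scheme. Reliability is proved in
Section~\ref{sec4} and efficiency in Section~\ref{sec5}. Section~\ref{sec6} contains the
counterexamples, which are not needed for the proofs, and Section~\ref{sec7} concludes.

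We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\Omega$, $k$, the
regularization parameter $\alpha$ and the shape regularity of the mesh.

\section{The Neumann boundary control problem}\label{sec2}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron.
The norm of $H^s(D)$ is $\|\cdot\|_{s,D}$. The $L^2$ inner product is $(\cdot,\cdot)_D$ on
$d$-dimensional sets and $\langle\cdot,\cdot\rangle_D$ on surfaces, and we omit $D=\Omega$.
We put
\[
a(w,v)=(\nabla w,\nabla v)+(w,v),\qquad
\|\ell\|_*=\sup\{\ell(v):v\in H^1(\Omega),\ \|v\|_{1,\Omega}=1\}.
\]

Fix $\alpha>0$, constants $u_a<u_b$, and data $f,y_d\in L^2(\Omega)$ and $g\in L^2(\dO)$.
The problem is to minimize
$\frac12\|y-y_d\|_{0,\Omega}^2+\frac\alpha2\|u\|_{0,\dO}^2$ over
$u\in U_{ad}=\{\lambda\in L^2(\dO):u_a\le\lambda\le u_b\}$, where $-\Delta y+y=f$ in $\Omega$
and $\nabla y\cdot\bn=u+g$ on $\dO$. Its unique solution is characterized \cite{L} by the
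following system for $(u,y,z)\in U_{ad}\times H^1(\Omega)\times H^1(\Omega)$:
\begin{subequations}\label{opt}
\begin{align}
a(y,v)&=(f,v)+\langle u+g,v\rangle_\dO&&\forall v\in H^1(\Omega),\label{opt:1}\\
a(z,v)&=(y-y_d,v)&&\forall v\in H^1(\Omega),\label{opt:2}\\
\langle\alpha u+z,\lambda-u\rangle_\dO&\ge0&&\forall\lambda\in U_{ad}.\label{opt:3}
\end{align}
\end{subequations}
The fluxes $\bp=-\nabla y$ and $\bq=-\nabla z$ satisfy $\nabla\cdot\bp+y=f$ and
$\nabla\cdot\bq+z=y-y_d$.

\section{The HDG discretization}\label{sec3}

Let $\Th$ be a conforming, shape regular partition of $\Omega$ into closed simplices $K$ of
diameter $h_K$, and let $k\ge0$. The spaces $\mathbf V_h$ and $W_h$ consist of the vector and
scalar functions that are polynomials of degree at most $k$ on each element. The space $M_h$
consists of the functions on the skeleton that are polynomials of degree at most $k$ on each
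face. The $L^2$-projections onto $W_h$ and $M_h$ are $\Pi_k^o$ and $\Pi_k^\partial$.
Derivatives of piecewise smooth functions are taken elementwise, also in
$\|\cdot\|_{1,\Omega}$, and
$\langle\cdot,\cdot\rangle_{\partial\Th}=\sum_K\langle\cdot,\cdot\rangle_{\partial K}$.

The state and the adjoint state are discretized in the same way, so we treat them together.
We call $(\bs_h,w_h,\widehat w_h)\in\mathbf V_h\times W_h\times M_h$ an \emph{HDG solution
with data} $(\phi,\psi)\in L^2(\Omega)\times L^2(\dO)$ if
\begin{subequations}\label{hdg}
\begin{align}
(\bs_h,\br)-(w_h,\nabla\cdot\br)+\langle\widehat w_h,\br\cdot\bn\rangle_{\partial\Th}&=0
&&\forall\br\in\mathbf V_h,\label{hdg:1}\\
-(\bs_h,\nabla v)+(w_h,v)+\langle\widehat\bs_h\cdot\bn,v\rangle_{\partial\Th}&=(\phi,v)
&&\forall v\in W_h,\label{hdg:2}\\
\langle\widehat\bs_h\cdot\bn,\mu\rangle_{\partial\Th}&=-\langle\psi,\mu\rangle_\dO
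&&\forall\mu\in M_h,\label{hdg:3}
\end{align}
\end{subequations}
where $\widehat\bs_h\cdot\bn=\bs_h\cdot\bn+h_K^{-1}(w_h-\widehat w_h)$ on $\partial K$.
The scheme of \cite{LC}, with the choice $\tau_1=\tau_2=h_K^{-1}$ made in its a posteriori
analysis, reads
\begin{subequations}\label{disc}
\begin{align}
&(\bp_h,y_h,\widehat y_h)\ \text{is an HDG solution with data }(f,u_h+g),\label{disc:1}\\
&(\bq_h,z_h,\widehat z_h)\ \text{is an HDG solution with data }(y_h-y_d,0),\label{disc:2}\\
&u_h\in U_{ad},\qquad\langle\alpha u_h+\widehat z_h,\lambda-u_h\rangle_\dO\ge0
\quad\forall\lambda\in U_{ad}.\label{disc:3}
\end{align}
\end{subequations}
Our estimates hold for any solution of \eqref{disc}.

An HDG solution has three residuals,
\[
\bR_1=\bs_h+\nabla w_h,\qquad R_2=\phi-\nabla\cdot\bs_h-w_h,\qquad J=w_h-\widehat w_h.
\]
After integration by parts, \eqref{hdg:1} and \eqref{hdg:2} say that on each $K\in\Th$
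\begin{equation}\label{local}
(\bR_1,\br)_K=\langle J,\br\cdot\bn\rangle_{\partial K},\qquad
(R_2,v)_K=h_K^{-1}\langle J,v\rangle_{\partial K}
\end{equation}
for all polynomials $\br$ and $v$ of degree at most $k$.

\section{The residual-type a posteriori error estimator}\label{sec4}

For an HDG solution we set
\[
\eta_{K,1}=\|\bR_1\|_{0,K},\qquad\eta_{K,2}=h_K\|R_2\|_{0,K},\qquad
\eta_{\partial K}=h_K^{-1/2}\|J\|_{0,\partial K},
\]
and $\eta^2=\sum_K(\eta_{K,1}^2+\eta_{K,2}^2+\eta_{\partial K}^2)$. An additional subscript
$s$ refers to \eqref{disc:1}, and $as$ to \eqref{disc:2}. These are the indicators of
\cite{LC}.

\subsection{Auxiliary results}

We use the standard Poincar\'e and trace inequalities: if $v\in H^1(K)$ has mean value $v_K$,
then
\begin{equation}\label{poin}
h_K^{-1}\|v-v_K\|_{0,K}+h_K^{-1/2}\|v-v_K\|_{0,\partial K}\lesssim\|\nabla v\|_{0,K}.
\end{equation}
In the next two lemmas, $(\bs_h,w_h,\widehat w_h)$ is an HDG solution with data $(\phi,\psi)$.

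\begin{lemma}\label{lem:cont}
There is a function $\widetilde w\in H^1(\Omega)$ with
\[
\|w_h-\widetilde w\|_{1,\Omega}+\|\bs_h+\nabla\widetilde w\|_{0,\Omega}
+\|\widehat w_h-\widetilde w\|_{0,\dO}\lesssim\eta.
\]
\end{lemma}

\begin{proof}
For each Lagrange node $x$ of degree $m=\max\{k,1\}$ choose an element $K_x\ni x$. Let
$\widetilde w$ be the continuous piecewise polynomial of degree $m$ with
$\widetilde w(x)=w_h|_{K_x}(x)$. Since $\Omega$ is Lipschitz, any element $K\ni x$ is joined to
$K_x$ by a chain of distinct elements containing $x$, in which consecutive elements share a
face. Across a face, $w_h$ and $J$ have the same jump, because $\widehat w_h$ is single valued.
Adding these jumps along the chain and scaling, we get
\[
\|w_h-\widetilde w\|_{L^\infty(K)}
\lesssim\sum_{K'\cap K\ne\emptyset}\|J\|_{L^\infty(\partial K')}
\lesssim h_K^{1-d/2}\sum_{K'\cap K\ne\emptyset}\eta_{\partial K'}.
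\]
Scaling once more gives
\[
\|w_h-\widetilde w\|_{1,K}+h_K^{-1/2}\|w_h-\widetilde w\|_{0,\partial K}
\lesssim\sum_{K'\cap K\ne\emptyset}\eta_{\partial K'}.
\]
Square and sum over $K$. The lemma follows, because
$\bs_h+\nabla\widetilde w=\bR_1-\nabla(w_h-\widetilde w)$ and
$\widehat w_h-\widetilde w=(w_h-\widetilde w)-J$.
\end{proof}

\begin{lemma}\label{lem:res}
The functional $\ell(v)=(\phi,v)+\langle\Pi_k^\partial\psi,v\rangle_\dO-a(\widetilde w,v)$
satisfies $\|\ell\|_*\lesssim\eta$.
\end{lemma}

\begin{proof}
Let $v\in H^1(\Omega)$. Taking $\mu=\Pi_k^\partial v$ in \eqref{hdg:3} gives
$\langle\Pi_k^\partial\psi,v\rangle_\dO=-\langle\widehat\bs_h\cdot\bn,v\rangle_{\partial\Th}$.
Hence, integrating by parts,
\begin{align*}
\ell(v)+(\bs_h+\nabla\widetilde w,\nabla v)+(\widetilde w-w_h,v)
&=(\phi-w_h,v)+(\bs_h,\nabla v)-\langle\widehat\bs_h\cdot\bn,v\rangle_{\partial\Th}\\
&=\sum_{K\in\Th}\big\{(R_2,v)_K-h_K^{-1}\langle J,v\rangle_{\partial K}\big\}.
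\end{align*}
By \eqref{local} we may replace $v$ by $v-v_K$ in each summand. By \eqref{poin} the sum is
then at most $C\eta\|\nabla v\|_{0,\Omega}$ in absolute value. Lemma~\ref{lem:cont} bounds the
two extra terms on the left.
\end{proof}

\subsection{Reliability of the error estimator}

The error considered in \cite{LC} is
\[
E=\|u-u_h\|_{0,\dO}+\|\bp-\bp_h\|_{0,\Omega}+\|y-y_h\|_{1,\Omega}
+\|\bq-\bq_h\|_{0,\Omega}+\|z-z_h\|_{1,\Omega}.
\]
Lemma~\ref{lem:res} involves $\Pi_k^\partial\psi$ and not $\psi$. We therefore define
\[
\omega=(u_h+g)-\Pi_k^\partial(u_h+g),\qquad
\beta=\|\langle\omega,\cdot\rangle_\dO\|_*,\qquad
\eta_b^2=\sum_{K\in\Th}h_K\|\omega\|_{0,\partial K\cap\dO}^2.
\]
As $\omega$ has mean zero on every boundary face, \eqref{poin} shows that
$\beta\lesssim\eta_b$. The quantity $\eta_b$ is computable.

\begin{theorem}\label{thm:rel}
In the setting of Sections~\ref{sec2} and \ref{sec3}, the solution of \eqref{opt} and any
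solution of \eqref{disc} satisfy
\[
E\lesssim\eta_s+\eta_{as}+\beta\lesssim\eta_s+\eta_{as}+\eta_b.
\]
\end{theorem}

\begin{proof}
Apply the two lemmas to \eqref{disc:1} and \eqref{disc:2}. They give functions
$\widetilde y,\widetilde z$ and functionals $\ell_s,\ell_{as}$. Put $e_u=u-u_h$,
$e_y=y-\widetilde y$, $e_z=z-\widetilde z$ and $\delta=\eta_s+\eta_{as}+\beta$.
By \eqref{opt:1} and \eqref{opt:2}, for all $v\in H^1(\Omega)$,
\begin{align}
a(e_y,v)&=\langle e_u,v\rangle_\dO+\ell_1(v),
&\ell_1(v)&=\ell_s(v)+\langle\omega,v\rangle_\dO,\label{err:1}\\
a(e_z,v)&=(e_y,v)+\ell_2(v),
&\ell_2(v)&=\ell_{as}(v)+(\widetilde y-y_h,v),\label{err:2}
\end{align}
and $\|\ell_1\|_*+\|\ell_2\|_*\lesssim\delta$. Taking $v=e_y$ in \eqref{err:1} and $v=e_z$ in
\eqref{err:2}, and using the trace theorem, we find
\begin{equation}\label{stab}
\|e_y\|_{1,\Omega}+\|e_z\|_{1,\Omega}\lesssim\|e_u\|_{0,\dO}+\delta.
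\end{equation}
Exchanging the two test functions gives
$\langle e_u,e_z\rangle_\dO=\|e_y\|_{0,\Omega}^2+\ell_2(e_y)-\ell_1(e_z)$.
Now add \eqref{opt:3} with $\lambda=u_h$ to \eqref{disc:3} with $\lambda=u$. Then
\begin{align*}
\alpha\|e_u\|_{0,\dO}^2\le\langle\widehat z_h-z,e_u\rangle_\dO
&=\langle\widehat z_h-\widetilde z,e_u\rangle_\dO-\|e_y\|_{0,\Omega}^2-\ell_2(e_y)+\ell_1(e_z)\\
&\lesssim\delta\,(\|e_u\|_{0,\dO}+\delta),
\end{align*}
by Lemma~\ref{lem:cont} and \eqref{stab}. Thus $\|e_u\|_{0,\dO}\lesssim\delta$, and
\eqref{stab} gives the same bound for $e_y$ and $e_z$. Finally,
$y-y_h=e_y+(\widetilde y-y_h)$ and $\bp-\bp_h=-\nabla e_y-(\bp_h+\nabla\widetilde y)$, and
likewise for $z$ and $\bq$. So $E\lesssim\delta$ by Lemma~\ref{lem:cont}.
\end{proof}

\section{Efficiency of the error estimator}\label{sec5}

For $\phi\in L^2(\Omega)$ let $\osc(\phi,K)=h_K\|\phi-\Pi_k^o\phi\|_{0,K}$ and
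$\osc^2(\phi,\Th)=\sum_K\osc^2(\phi,K)$. We first show that the jump indicator is dominated by
the other two indicators on the same element.

\begin{lemma}\label{lem:jump}
Let $\varrho_K$ be the inradius of $K\in\Th$. Every HDG solution satisfies
\[
\eta_{\partial K}\le(h_K/\varrho_K)^{1/2}\,(\eta_{K,1}+\eta_{K,2}).
\]
\end{lemma}

\begin{proof}
Let $c$ be the incenter of $K$. Let $F$ be a face, $x_F$ the opposite vertex and $H_F$ the
corresponding height. On $\partial K$ we have $(x-c)\cdot\bn=\varrho_K$ and
$(x-x_F)\cdot\bn=H_F\mathbf 1_F$. Subtracting,
\[
(c-x_F)\cdot\bn+\varrho_K=H_F\mathbf 1_F\qquad\text{on }\partial K.
\]
Extend $J|_F$ to a polynomial $\chi$ of degree at most $k$ that is constant in the direction of
one of the edges through $x_F$. Since $K$ lies in the prism of height $H_F$ over $F$ in that
direction, $\|\chi\|_{0,K}^2\le H_F\|J\|_{0,F}^2$. Take $\br=(c-x_F)\chi$ and
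$v=\varrho_Kh_K\chi$ in \eqref{local} and add the two identities:
\[
H_F\|J\|_{0,F}^2=(\bR_1,(c-x_F)\chi)_K+\varrho_Kh_K(R_2,\chi)_K
\le h_K(\eta_{K,1}+\eta_{K,2})\,H_F^{1/2}\|J\|_{0,F}.
\]
Thus $h_K^{-1}\|J\|_{0,F}^2\le(h_K/H_F)(\eta_{K,1}+\eta_{K,2})^2$. Sum over $F$ and note that
$\sum_F\varrho_K/H_F=1$, since these ratios are the barycentric coordinates of $c$.
\end{proof}

\begin{theorem}\label{thm:eff}
Under the assumptions of Theorem~\ref{thm:rel}, for every $K\in\Th$,
\begin{align}
\eta_{s,K,1}&\le\|\bp-\bp_h\|_{0,K}+\|\nabla(y-y_h)\|_{0,K},\label{eff:1}\\
\eta_{s,K,2}&\lesssim\|\bp-\bp_h\|_{0,K}+\|y-y_h\|_{0,K}+\osc(f,K),\label{eff:2}\\
\eta_{s,\partial K}&\lesssim\|\bp-\bp_h\|_{0,K}+\|y-y_h\|_{1,K}+\osc(f,K),\label{eff:3}\\
\eta_{as,K,1}&\le\|\bq-\bq_h\|_{0,K}+\|\nabla(z-z_h)\|_{0,K},\label{eff:4}\\
\eta_{as,K,2}&\lesssim\|\bq-\bq_h\|_{0,K}+\|z-z_h\|_{0,K}+\|y-y_h\|_{0,K}+\osc(y_d,K),\label{eff:5}\\
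\eta_{as,\partial K}&\lesssim\|\bq-\bq_h\|_{0,K}+\|z-z_h\|_{1,K}+\|y-y_h\|_{0,K}+\osc(y_d,K).\label{eff:6}
\end{align}
In addition,
\begin{equation}\label{eff:7}
\beta\lesssim E+\eta_s\lesssim E+\osc(f,\Th).
\end{equation}
\end{theorem}

\begin{proof}
The bounds \eqref{eff:1} and \eqref{eff:4} are the triangle inequality.

Next write $R_2=\nabla\cdot\bm\xi+\zeta$, where $(\bm\xi,\zeta)=(\bp-\bp_h,\,y-y_h)$ for the
state and $(\bm\xi,\zeta)=(\bq-\bq_h,\,z-z_h-y+y_h)$ for the adjoint state. Let
$P=\Pi_k^oR_2$, so that $h_K\|R_2-P\|_{0,K}$ is $\osc(f,K)$ or $\osc(y_d,K)$, respectively.
Let $b$ be the product of the barycentric coordinates of $K$. By scaling,
\begin{align*}
\|P\|_{0,K}^2\lesssim(P,bP)_K&=(P-R_2+\zeta,bP)_K-(\bm\xi,\nabla(bP))_K\\
&\lesssim\big(\|R_2-P\|_{0,K}+\|\zeta\|_{0,K}+h_K^{-1}\|\bm\xi\|_{0,K}\big)\|P\|_{0,K}.
\end{align*}
This gives \eqref{eff:2} and \eqref{eff:5}. Lemma~\ref{lem:jump} then gives \eqref{eff:3} and
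\eqref{eff:6}.

Finally, \eqref{err:1} reads
$\langle\omega,v\rangle_\dO=a(e_y,v)-\langle e_u,v\rangle_\dO-\ell_s(v)$. By
Lemmas~\ref{lem:cont} and \ref{lem:res}, $\beta\lesssim E+\eta_s$. Summing the squares of
\eqref{eff:1}--\eqref{eff:3} gives $\eta_s\lesssim E+\osc(f,\Th)$.
\end{proof}

Squaring and summing \eqref{eff:3} and \eqref{eff:6} yields the two global bounds of
\cite[Theorem~5.1]{LC}, even without the term $\|u-u_h\|_{0,\dO}^2$ that appears there.
Its other four bounds are \eqref{eff:1}, \eqref{eff:2}, \eqref{eff:4} and \eqref{eff:5}.
Theorem~\ref{thm:rel} and \eqref{eff:7} also determine exactly when
\cite[Theorem~4.1]{LC} is true.

\begin{corollary}\label{cor}
Fix $\Omega$, $\alpha$ and $k$, and consider any family of data and of uniformly shape regular
meshes as in Section~\ref{sec3}. The bound $E\lesssim\eta_s+\eta_{as}$ holds over this family
if and only if $\beta\lesssim\eta_s+\eta_{as}$ does. In particular, it holds whenever $u_h+g$
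is a polynomial of degree at most $k$ on each boundary face.
\end{corollary}

\begin{remark}
The lower bound \eqref{eff:7} concerns $\beta$; we do not claim it for the computable majorant
$\eta_b$. For the latter, the triangle inequality gives, on each boundary face $F$,
\[
\|\omega\|_{0,F}\le\|u-u_h\|_{0,F}+\|(u+g)-\Pi_k^\partial(u+g)\|_{0,F}.
\]
So $\eta_b$ is bounded by the error and the oscillation of the exact Neumann datum.
\end{remark}

\section{Examples}\label{sec6}

In both examples $\eta_s=\eta_{as}=0$ and $E>0$, so the bound $E\lesssim\eta_s+\eta_{as}$ fails
whatever the constant.

\begin{example}
Take any $\Omega$, $\Th$ and $k$, and let $u_a<0<u_b$ and $f=y_d=0$. Choose $g\ne0$ with
$\Pi_k^\partial g=0$; it may be smooth on each face. Setting all discrete unknowns to zero
solves \eqref{disc}, and then $\eta_s=\eta_{as}=0$. If $E$ were zero, we would have $y=0$ and
$u=0$, and \eqref{opt:1} would force $g=0$.
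\end{example}

It is not enough to add the oscillation of $g$, because $u_h$ need not be a polynomial on each
face either.

\begin{example}
Divide $\Omega=(0,1)^2$ into two triangles, and let $k\ge3$, $\alpha=1$, $u_a=-\frac12$ and
$u_b=1$. The polynomial $Z=3x_1^2-2x_1^3$ satisfies $\nabla Z\cdot\bn=0$ on $\dO$. Put
\[
u_h=\max\{-\tfrac12,-Z\}|_\dO,\qquad f=0,\qquad y_d=\Delta Z-Z,\qquad g=-\Pi_k^\partial u_h.
\]
Then $u_h$, $(\bp_h,y_h,\widehat y_h)=(\mathbf 0,0,0)$ and
$(\bq_h,z_h,\widehat z_h)=(-\nabla Z,Z,Z)$ solve \eqref{disc}. All indicators of \cite{LC}
vanish, and $f$, $y_d$ and $g$ are piecewise polynomials of degree at most $k$. But $u_h$ has a
kink at $(\frac12,0)$, in the interior of a face, so $\omega\ne0$. Traces of $H^1(\Omega)$ are
dense in $L^2(\dO)$, so $\beta>0$, and $E>0$ by \eqref{eff:7}.
\end{example}

\begin{remark}
The boundary term is lost in the proof of \cite[Lemma~4.5]{LC}. The last term of the energy
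identity is set to zero there, whereas it equals $\langle\omega,y(u_h)\rangle_\dO$, with
$y(u_h)$ the exact state for the control $u_h$.

Restoring it does not complete that proof, which also relies on \cite[Lemma~4.2]{LC}. On a
fixed triangle $K$ with an edge $F$, that lemma would give
$|\int_F\nabla v\cdot\bn|\le C\|\nabla v\|_{0,K}$ for all smooth harmonic $v$. Let
$x_\varepsilon$ be a point at distance $\varepsilon$ from $K$ whose nearest point in $K$ is an
endpoint of $F$, and let $v=\arg(x-x_\varepsilon)$. The harmonic conjugate of $v$ is
$-\log|x-x_\varepsilon|$, so the flux through $F$ has modulus $|\log\varepsilon|+O(1)$. On the
other hand $\|\nabla v\|_{0,K}^2\le2\pi\log(1+h_K/\varepsilon)$. Hence no such $C$ exists.
In our proof, Lemma~\ref{lem:cont} takes the place of this inequality.
\end{remark}

\section{Conclusions}\label{sec7}

On conforming, shape regular simplicial meshes, with stabilization $h_K^{-1}$ and for every
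degree $k\ge0$, the estimator of \cite{LC} is locally efficient up to data oscillation. It
becomes reliable once the unresolved part of $u_h+g$ is added, and in general not before.
The upper bound comes from comparing the exact solution with continuous versions of $y_h$ and
$z_h$, and the lower bounds for the original indicators need only one simplex at a time.
In an adaptive computation, the correction amounts to adding
$h_K\|\omega\|_{0,\partial K\cap\dO}^2$ to the squared indicator of each boundary element.

\end{document}
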